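# When the Ψ-Reformulation of a Multiobjective Bilevel Problem Is Generically Exact up to Closure

Claude

*Autonomous unpublished manuscript*

**Abstract** Gadhi and Dempe replaced the lower level of a multiobjective bilevel problem by an inequality Ψ ≤ 0, where Ψ is a max–min function. The resulting feasible set can be larger than the closure of the true one. We determine which linear spaces of perturbations remove this defect. The follower's variable ranges over a compact set. Functions of this variable, taken from a finite-dimensional space of continuous functions containing the constants, are added to the lower level objective and inequality constraints. To this space we attach a convexity index κ. Consider continuous data that are Lipschitz in the leader's $n_1$ variables. The reformulation describes the closure of the graph of the follower's solution map, for all such data and almost all perturbations, if and only if $n_1<\kappa$. The corresponding condition for stability of this graph under uniform approximation of the data is $n_1<\kappa-1$. In particular, if the follower's domain has interior points, affine perturbations suffice for exactness up to closure if and only if the leader has one variable. Quadratic perturbations of the constraints alone suffice in all dimensions, even for merely continuous data. No constraint qualification is assumed.

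**Keywords** Bilevel programming · Multiobjective optimization · Local weak efficient solution · Ψ-reformulation · Generic property · Korovkin space

## 1 Introduction

In a bilevel optimization problem, a leader optimizes over the graph of the solution map of a follower [1]. Most optimality conditions and algorithms start by replacing this graph with explicit constraints. If the follower's feasible set depends on the leader's decision, the graph need not be closed. The most that continuous constraints can then describe is its closure.

Ye and Zhu [2] used the optimal value function of the follower, which may be discontinuous. Gadhi and Dempe [3] proposed instead a max–min function Ψ, built from the signed distance of Hiriart-Urruty [4], which is Lipschitz whenever the data are. Lemma 3.2 of [3] states that Ψ describes the graph exactly. This is not true in general, because Ψ disregards competitors at which a lower level constraint is active. It is true if, for every decision of the leader, the follower's value can be approached by strictly feasible points. Mitsos, Lemonidis and Barton [5] use a condition of this kind, but it can fail on an open set of data (Example 3.2).

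The closest generic results known to us concern smooth data. Günzel, Jongen and Stein [6] showed that a max–min inequality generically describes the closure of the feasible set of a generalized semi-infinite program. Guerra-Vázquez, Jongen and Shikhman [7] derived this from a symmetric Mangasarian–Fromovitz condition. That condition provides points at which the inequality is strict, and here there are none (Remark 3.3). For bilevel problems with one leader variable, Jongen and Shikhman [8] described the closure of the generic feasible set, and Ke, Yao, Ye and Zhang [9] proved generic partial calmness of a combined reformulation. Royset [10] obtained stability from a lifted formulation under calmness assumptions, and Jiang, He, Hong and Zhang [11] recently examined how typical lower level regularity assumptions are. In single level optimization, the use of affine perturbations to obtain generic regularity is classical; see Spingarn and Rockafellar [12].

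We ask the following question. *Which finite-dimensional spaces of perturbations make the reformulation of [3] exact up to closure almost surely, whatever the data?* We answer it for a compact follower's domain, inequality constraints, and perturbations that depend on the follower's variable and include the constants. For continuous data, the answer is the class of Korovkin spaces of approximation theory (Theorem 3.1). For data that are also Lipschitz in the leader's variable, it is an inequality between the leader's dimension and an index of the space (Theorem 3.2). Neither theorem assumes differentiability, convexity or semi-algebraicity. Exactness justifies, for all but countably many right-hand sides of the upper level constraints, the transfer of local weak efficient solutions on which [3] rests (Theorem 3.3).

Section 2 collects the tools. Section 3 contains the results and their proofs, and Sect. 4 concludes.

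## 2 Preliminaries

For $v\in\mathbb R^q$, let
$$\Delta(v):=d(v,-\mathbb R^q_+)-d\big(v,\mathbb R^q\setminus(-\mathbb R^q_+)\big)$$
be the signed distance of [4], for any norm. We only use that Δ is continuous, and that $\Delta(v)<0$ iff all components of $v$ are negative.

A *Lipschitz hypersurface* in a finite-dimensional normed space is a set $\{v+\ell(v)h: v\in H\}$, where $H$ is a linear hyperplane, $h\notin H$, and $\ell:H\to\mathbb R$ is Lipschitz. We call a set *thin* iff countably many Lipschitz hypersurfaces cover it. Thin sets are Lebesgue null and meager. The following criterion is classical.

**Proposition 2.1** (cf. [13, Chap. IX]) *Suppose that, for each $p\in N$, there are $h\neq0$ and $r>0$ such that*
$$p+\tau h'\notin N\quad\text{whenever}\quad 0<\tau<r,\ \ \|h'-h\|<r.$$
*Then $N$ is thin.*

*Proof* After decreasing $r$, we can take $(h,r)$ from a countable set. Fix such a pair, and a hyperplane $H$ not containing $h$. Divide the corresponding points of $N$ into countably many pieces, so that differences within a piece have the form $\tau h+v$ with $v\in H$ and $|\tau|<r$. The hypothesis, applied to both points, gives $r|\tau|\le\|v\|$. Hence each piece is the graph of a Lipschitz function on a subset of $H$, and this function extends to $H$. □

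The next statement combines Rademacher's theorem, Lebesgue's density theorem and the area formula.

**Proposition 2.2** [14] *Let $\sigma:\mathbb R^D\to\mathbb R^{D'}$ be Lipschitz, let $\pi:\mathbb R^{D'}\to\mathbb R^D$ be linear, and let $A\subset\mathbb R^D$. If $\pi(\sigma(A))$ is not null, there is $a\in A$ such that $a$ is a density point of $\operatorname{cl}A$, σ is differentiable at $a$, and $\pi\circ\sigma'(a)$ is invertible.*

Throughout, $\Theta\subset\mathbb R^{n_2}$ is nonempty and compact. We denote by $\mathcal P$ a finite-dimensional linear space of continuous functions on Θ that contains the constants. It carries the maximum norm, as do its powers. For $z\in\Theta$, let $e_z\in\mathcal P^*$ be the evaluation $e_z(h):=h(z)$.

**Definition 2.1** The *index* κ of $\mathcal P$ is the least $l\geq 1$ for which there are $y\in\Theta$ and $z_1,\dots,z_l\in\Theta\setminus\{y\}$ with
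$$e_y\in\operatorname{conv}\{e_{z_1},\dots,e_{z_l}\}.$$
If there is no such $l$, we put $\kappa:=\infty$.

The spaces with $\kappa=\infty$ are the Korovkin spaces [15, 16]. We do not use this characterization, but parts (b) and (c) below are familiar from that theory.

**Proposition 2.3**

*(a) Let $K\subset\Theta\setminus\{y\}$ and $e_y\in\operatorname{conv}\{e_z:z\in K\}$. Then there are $l\ge\kappa$ points $z_1,\dots,z_l\in K$ such that $e_y$ is a convex combination of the $e_{z_i}$, and any $l$ of the functionals $e_y,e_{z_1},\dots,e_{z_l}$ are linearly independent.*

*(b) The space $\mathcal Q$ of functions $z\mapsto a+\langle b,z\rangle+c|z|^2$ has index ∞.*

*(c) If Θ has an interior point and $\dim\mathcal P\le n_2+1$, then $\kappa\le2$. In this situation the constants have index 1, and the affine functions have index 2.*

*Proof* (a) Take a convex combination with the fewest terms. Its weights are positive and the $e_{z_i}$ are affinely independent. They are linearly independent because $e_z(1)=1$. The linear relation among the $l+1$ functionals is therefore unique up to a factor, and none of its coefficients vanishes.

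(b) The function $|\cdot-y|^2\in\mathcal Q$ vanishes at $y$ and is positive elsewhere.

(c) The map $z\mapsto e_z$ is continuous, with values in an affine space of dimension at most $n_2$. It fails to be injective iff $\kappa=1$. If it is injective, invariance of domain shows that its image has an interior point. That point is the midpoint of two other points of the image, so $\kappa=2$. □

Every value of κ occurs. For instance, if Θ consists of the $l\ge2$ vertices of a simplex and its barycenter, the affine functions have index $l$. On a subset of $\{0,1\}^{n_2}$ they have index ∞.

## 3 Exactness of the Single Level Problem

Let $n_1,q\ge1$. By *data* we mean continuous functions $f,g_1,\dots,g_q$ on $\mathbb R^{n_1}\times\Theta$, and we write $g:=\max_s g_s$. Let $S(x)$ be the solution set of the lower level problem
$$(P_x)\qquad \min_{y\in\Theta} f(x,y)\quad\text{subject to}\quad g_s(x,y)\le0,\ \ s=1,\dots,q.$$
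In [3], Θ is chosen to contain a neighborhood of the lower level feasible sets, so that the restriction $y\in\Theta$ is redundant. We allow any compact set, which also covers bounded integer variables.

For continuous $F=(F_1,\dots,F_n)$ and $G_1,\dots,G_m$, and for $\gamma\in\mathbb R$, consider
$$(P)\qquad \mathbb R^n_+\text{-Minimize } F(x,y)\quad\text{subject to}\quad G_j(x,y)\le\gamma\ \ \forall j,\quad y\in S(x).$$
The single level problem of [3], where $\gamma=0$, is
$$(P^*)\qquad \mathbb R^n_+\text{-Minimize } F(x,y)\quad\text{subject to}\quad G_j(x,y)\le\gamma\ \ \forall j,\quad g(x,y)\le0,\quad \Psi(x,y)\le0,$$
with $y\in\Theta$ and
$$\Psi(x,y):=\max_{z\in\Theta}\min\big\{f(x,y)-f(x,z),\,-\Delta\big(g_1(x,z),\dots,g_q(x,z)\big)\big\}.$$
We first compare the sets
$$\Gamma:=\{(x,y):y\in S(x)\},\qquad \Lambda:=\{(x,y)\in\mathbb R^{n_1}\times\Theta: g(x,y)\le0,\ \Psi(x,y)\le0\}.$$
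By the sign property of Δ,
$$\Psi(x,y)\le0\iff \max\{f(x,z)-f(x,y),\,g(x,z)\}\ge0\quad\forall z\in\Theta. \tag{1}$$
Thus Λ is closed and contains Γ.

The first lemma identifies Λ as the smallest relaxation of Γ that accounts for all small errors in the data. Convergence of data always means uniform convergence on compact sets.

**Lemma 3.1** *A point belongs to Λ iff it is the limit of points $(x_k,y_k)\in\Gamma^k$, where $\Gamma^k$ is the graph associated with some sequence of data converging to the given data.*

*Proof* Let $(x,y)$ be such a limit. Then $g(x,y)\le0$. If some $z$ satisfied $g(x,z)<0$ and $f(x,z)<f(x,y)$, it would be feasible and better than $y_k$ for large $k$. Hence (1) holds.

Conversely, let $(x,y)\in\Lambda$. Keep $f$ and add $|\cdot-y|^2/k$ to every $g_s$. The point $y$ remains feasible at $x$. Any other feasible $z$ has $g(x,z)<0$, so $f(x,z)\ge f(x,y)$ by (1). Thus $(x,y)\in\Gamma^k$ for all $k$. □

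**Definition 3.1** The data are *exact* iff $\Lambda=\operatorname{cl}\Gamma$. They are *stable* iff $d(u,\Gamma^k)\to0$ for every $u\in\Lambda$ and every sequence of data converging to them.

Stable data are exact, as a constant sequence shows. By Lemma 3.1, stability means that $\Gamma^k$ always converges to $\operatorname{cl}\Gamma$ in the Painlevé–Kuratowski sense.

*Example 3.1* Let $\Theta=[-1,1]$ and
$$f=-y^2+cy,\qquad g=x_1+x_2y+a+by,\qquad |c|\le1/2 .$$
A nonempty lower level feasible set contains $-1$ or $1$. Hence every solution satisfies $-y^2+cy\le-1/2$, and so $|y|\ge1/2$. At $x=(-a,-b)$ no point is strictly feasible, so Λ contains $\{x\}\times[-1,1]$. For $F=y^2$ and no upper level constraints, $(P^*)$ has value $0$, whereas $(P)$ has value at least $1/4$. No small affine perturbation repairs this example.

*Example 3.2* The closure in Definition 3.1 cannot be omitted, even generically. Let $\Theta=[-2,2]$, and take any data at uniform distance less than $1/10$ from
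$$f=y,\qquad g=\min\{|y+1|-x,\ |y-1|-1/2\}.$$
For $|x|\le1/4$, the point $1$ is feasible, and all feasible points lie in $I_-=[-1.35,-0.65]$ or $I_+=[0.4,1.6]$. Each point of $I_-$ is better than each point of $I_+$. The interval $I_-$ contains a feasible point at $x=1/4$, but none at $x=-1/4$. Let $x^*$ be the least $x\in[-1/4,1/4]$ at which it contains one. As $x\uparrow x^*$, the solutions accumulate at a point of $I_+$, which is not a solution at $x^*$. Hence Γ is not closed, and $\Lambda\ne\Gamma$.

For $p=(p_0,\dots,p_q)\in\mathcal P^{q+1}$, the *perturbed data* are $f(x,z)+p_0(z)$ and $g_s(x,z)+p_s(z)$. We denote the associated objects by $f_p$, $g_p$, $\Gamma_p$ and $\Lambda_p$.

For $(x,y)\in\Lambda$, put
$$K(x,y):=\{z\in\Theta: g(x,z)\le0,\ f(x,z)\le f(x,y)\}.$$
This compact set contains $y$ and is the zero set of the maximum in (1). We call $(x,y)$ *extreme* iff
$$e_y\notin\operatorname{conv}\{e_z: z\in K(x,y)\setminus\{y\}\}.$$

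Let $O\subset\mathbb R^{n_2}$ be open. We say that the data *force* $O$ at $x$ iff there is $y\in O\cap\Theta$ with
$$g(x,y)<0,\qquad \max\{f(x,z)-f(x,y),\,g(x,z)\}>0\quad\forall z\in\Theta\setminus O.$$
This implies $\emptyset\ne S(x)\subset O$. Since $\Theta\setminus O$ is compact, forcing persists under small uniform changes of the data on $\{x\}\times\Theta$.

**Lemma 3.2** *Let $(x,y)\in\Lambda$ be extreme, and let $O\ni y$ be open. There are $h\in\mathcal P\setminus\{0\}$ and $r>0$ such that, for $0<\tau<r$ and all $h_0,\dots,h_q\in\mathcal P$ with $\|h_i-h\|<r$:*

*(a) the data perturbed by $\tau(h_0,h_1,\dots,h_q)$ force $O$ at $x$;*

*(b) for the data perturbed by $\tau(0,h_1,\dots,h_q)$, the problem $(P_x)$ has a solution in $O$.*

*Proof* The set $\operatorname{conv}\{e_z:z\in K(x,y)\setminus O\}$ is compact and does not contain $e_y$. Since $\mathcal P$ contains the constants, strict separation gives $h\in\mathcal P$ with
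$$h(y)<-1,\qquad h>1\ \text{ on }K(x,y)\setminus O.$$
Let $N:=\{z\in\Theta:h(z)>1\}$ and $r\le1$. Then $h_i(y)<0<h_i(z)$ for all $z\in N$ and all $i$. In particular, $y$ is strictly feasible in both perturbed problems.

Let $z\in N$. By (1), either $g(x,z)\ge0$ or $f(x,z)\ge f(x,y)$. In the first case, $z$ is infeasible in both perturbed problems. In the second case, $z$ is strictly worse than $y$ in (a), and no better than $y$ in (b).

The compact set $\Theta\setminus(O\cup N)$ does not meet $K(x,y)$. On it, the maximum in (1) has a positive lower bound, and it stays positive in both problems if $r$ is small. This proves (a).

In (b), no feasible point outside $O$ is better than $y$. Hence either $y$ is a solution, or all solutions lie in $O$. □

**Lemma 3.3** *For arbitrary data, the following hold.*

*(a) For $p$ outside a thin subset of $\mathcal P^{q+1}$, every extreme point $u\in\Lambda_p$ satisfies $d(u,\Gamma^k)\to0$ along every sequence of data converging to the perturbed data. In particular, $u\in\operatorname{cl}\Gamma_p$.*

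*(b) For $p$ outside a thin subset of $\{0\}\times\mathcal P^q$, every extreme point of $\Lambda_p$ lies in $\operatorname{cl}\Gamma_p$.*

*Proof* Let $U\times O$ run through a countable base of open sets of $\mathbb R^{n_1}\times\mathbb R^{n_2}$.

(a) Let $N_{U,O}$ be the set of $p$ such that $\Lambda_p$ has an extreme point in $U\times O$, but the perturbed data force $O$ at no $x\in U$. For $p\in N_{U,O}$, apply Lemma 3.2(a) to the perturbed data. It gives the hypothesis of Proposition 2.1, with direction $(h,\dots,h)$. Thus $N_{U,O}$ is thin.

Let $p$ lie in none of these sets, and let $U\times O$ contain an extreme point of $\Lambda_p$. Then $O$ is forced at some $x\in U$. Since forcing persists, $\Gamma^k$ meets $U\times O$ for all large $k$.

(b) Let now $N_{U,O}$ be the set of $p\in\{0\}\times\mathcal P^q$ such that $U\times O$ contains an extreme point of $\Lambda_p$ but no point of $\Gamma_p$. It is thin by Lemma 3.2(b) and Proposition 2.1. □

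It remains to study the points that are not extreme. We say that the data are *Lipschitz in $x$* iff, on each bounded subset of $\mathbb R^{n_1}$, the functions $f(\cdot,z)$ and $g_s(\cdot,z)$ have a Lipschitz constant independent of $z$.

Put $D:=(q+1)\dim\mathcal P$. For $w=(x,t,p)\in\mathbb R^{n_1}\times\mathbb R\times\mathcal P^{q+1}$, let $\pi(w):=p$ and
$$\varphi_w(z):=\max\{f_p(x,z)-t,\ g_p(x,z)\}.$$
For $\kappa<\infty$, let $Z$ be the set of $w$ such that $\varphi_w\ge0$ on Θ and $\varphi_w$ vanishes at κ points with linearly independent evaluations. By (1) and Proposition 2.3(a),
$$(x,y)\in\Lambda_p\ \text{ is not extreme}\ \Longrightarrow\ (x,f_p(x,y),p)\in Z. \tag{2}$$

The next proof adapts the usual argument for the singular sets of convex functions [17, 18].

**Lemma 3.4** *Let $\kappa<\infty$, and let the data be Lipschitz in $x$. Then $Z$ is a countable union of Lipschitz images of subsets of $\mathbb R^{D+n_1+1-\kappa}$.*

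*Proof* Let $w\in Z$, with zeros $z_1,\dots,z_\kappa$ as above. There are functions in $\mathcal P$ dual to $e_{z_1},\dots,e_{z_\kappa}$. We can therefore choose $\phi_1,\dots,\phi_\kappa$ in a fixed countable dense subset of $\mathcal P$, and closed balls $B_j\ni z_j$ with rational centers and radii, such that
$$\sum_{i}|\phi_i(z)-\delta_{ij}|\le\tfrac12\qquad\forall z\in B_j\cap\Theta,\quad j=1,\dots,\kappa. \tag{3}$$
By (3), the $\phi_i$ are linearly independent.

There are countably many such choices. Fix one of them and a bound for $|x|$. It suffices to treat the set $Z'$ of those $w$ that satisfy this bound and
$$\min_{B_j\cap\Theta}\varphi_w=0,\qquad j=1,\dots,\kappa.$$

Write $p=\sum_i\alpha_i(\phi_i,\dots,\phi_i)+v$, with $v$ in a fixed complementary subspace of dimension $D-\kappa$. Adding one function to all entries of a maximum adds it to the maximum. Hence, for $w,w'\in Z'$,
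$$\varphi_{w'}-\varphi_w=\sum_i(\alpha_i'-\alpha_i)\phi_i+R,\qquad \|R\|\le L\big(|x'-x|+|t'-t|+\|v'-v\|\big),$$
with $L$ independent of $w$ and $w'$.

Choose $j$ maximizing $|\alpha_j'-\alpha_j|$. By (3), the sum above has constant sign on $B_j\cap\Theta$, and modulus at least $|\alpha_j'-\alpha_j|/2$ there. Both $\varphi_w$ and $\varphi_{w'}$ have minimum zero on this set. Therefore
$$\max_i|\alpha_i'-\alpha_i|\le2\|R\|.$$
Thus α is a Lipschitz function of $(x,t,v)$ on $Z'$. □

If $n_1<\kappa-1$, it follows that $\pi(Z)$ is null. If $n_1=\kappa-1$, nonextreme points can occur for an open set of perturbations. The next lemma shows that, almost surely, they are true solutions.

**Lemma 3.5** *Let $n_1=\kappa-1$, and let the data be Lipschitz in $x$. For almost every $p$, all points of $\Lambda_p\setminus\Gamma_p$ are extreme.*

*Proof* Let $Z^*$ be the set of triples $(x,f_p(x,y),p)$ for which $(x,y)\in\Lambda_p\setminus\Gamma_p$ is not extreme. Suppose that $\pi(Z^*)$ is not null. The proof has three steps.

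• *A linear space of tangent directions.* By (2) and Lemma 3.4, there are $A\subset\mathbb R^D$ and a Lipschitz map $\sigma:A\to Z^*$ such that $\pi(\sigma(A))$ is not null. Extend σ to a Lipschitz map on $\mathbb R^D$, and take $a\in A$ from Proposition 2.2. Write $\sigma(a)=w=(x,t,p)$, and let $y$ be a corresponding point. By continuity, $\varphi_{w'}\ge0$ on Θ for all $w'\in\sigma(\operatorname{cl}A)$.

The map $\pi\circ\sigma'(a)$ is invertible. Hence, for each $(h_0,h_1)\in\mathcal P^2$, the range of $\sigma'(a)$ contains a unique vector
$$\delta=\big(\xi,\vartheta,(h_0,h_1,\dots,h_1)\big),$$
and $(\xi,\vartheta)\in\mathbb R^{n_1}\times\mathbb R$ depends linearly on $(h_0,h_1)$. Since $a$ is a density point of $\operatorname{cl}A$, there are points
$$w_k=w+\delta/k+o(1/k)\qquad\text{with}\qquad \varphi_{w_k}\ge0\ \text{ on }\Theta.$$
Let $W\subset\mathcal P^2$ be the subspace on which $\xi=0$. Then
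$$\operatorname{codim}W\le n_1. \tag{4}$$

• *One linear relation for each zero of $\varphi_w$.* Let $K$ be the zero set of $\varphi_w$, let $z\in K$, and let $(h_0,h_1)\in W$. Since the data are Lipschitz in $x$, the two entries of $\varphi_{w_k}(z)$ are
$$f_p(x,z)-t+\frac{h_0(z)-\vartheta}{k}+o(1/k),\qquad g_p(x,z)+\frac{h_1(z)}{k}+o(1/k).$$
Here $f_p(x,z)\le t$ and $g_p(x,z)\le0$.

If $f_p(x,z)<t$, the inequality $\varphi_{w_k}(z)\ge0$ gives $h_1(z)\ge0$. Since $W$ is a subspace, $h_1(z)=0$ on $W$. In this case put $\theta_z:=0$.

If $f_p(x,z)=t$, the subspace $\{(h_0(z)-\vartheta,h_1(z)):(h_0,h_1)\in W\}$ of $\mathbb R^2$ misses the open negative quadrant. It is therefore orthogonal to $(\theta_z,1-\theta_z)$ for some $\theta_z\in[0,1]$.

In both cases,
$$\theta_z\big(h_0(z)-\vartheta\big)+(1-\theta_z)h_1(z)=0\quad\text{on }W. \tag{5}$$
Since $y$ is feasible but not optimal, some $z_0\in K$ has $f_p(x,z_0)<t$. Thus $\theta_{z_0}=0$.

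• *Counting the relations.* By Proposition 2.3(a), $K$ contains a set $C$ of $l+1$ points, with $l\ge\kappa$, any $l$ of which have linearly independent evaluations. Let $I:=\{z\in C:\theta_z>0\}$. For $z\in I$, relation (5) reads
$$L_z(h_0,h_1):=h_0(z)+(\theta_z^{-1}-1)h_1(z)=\vartheta\quad\text{on }W.$$
We exhibit $l$ linearly independent functionals on $\mathcal P^2$ that vanish on $W$.

- If $I=\emptyset$, take $h_1(z)$ for $l$ points $z\in C$.
- If $\emptyset\ne I\ne C$, fix $z'\in I$. Take the $|I|-1$ functionals $L_z-L_{z'}$ with $z\in I\setminus\{z'\}$, and the $l+1-|I|$ functionals $h_1(z)$ with $z\in C\setminus I$.
- If $I=C$, choose $l$ points of $C$ and call one of them $z'$. Take the $l-1$ functionals $L_z-L_{z'}$ for the other chosen points, together with $h_1(z_0)$.

In each case, the differences $L_z-L_{z'}$ have linearly independent $h_0$-parts $e_z-e_{z'}$. The remaining functionals are linearly independent and do not involve $h_0$. Hence
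$$\operatorname{codim}W\ge l\ge\kappa>n_1,$$
which contradicts (4). □

The last lemma shows that these restrictions on $n_1$ are necessary.

**Lemma 3.6** *Let $\kappa<\infty$.*

*(a) If $n_1\ge\kappa$, there are data, affine in $x$, that are not exact for any sufficiently small perturbation $p\in\mathcal P^{q+1}$.*

*(b) If $n_1\ge\kappa-1$, there are data, affine in $x$, that are not stable for any sufficiently small $p$.*

*(c) For every $n_1\ge1$, there are continuous data that are not exact for any sufficiently small $p$.*

*If $\mathcal P$ consists of Lipschitz functions, the data in (a) and (b) are locally Lipschitz in $(x,z)$.*

*Proof* Let $y,z_1,\dots,z_\kappa$ realize the index, and let $C$ be the set of these points. By Proposition 2.3(a), there are $\phi_i\in\mathcal P$ with $\phi_i(z_j)=\delta_{ij}$. Choose a Lipschitz function $\chi\ge0$ on Θ with $\chi(y)=1$ and $\chi(z_i)=0$ for all $i$. Put
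$$\rho(z):=\min_{c\in C}\|e_z-e_c\|_{\mathcal P^*}.$$
This function is continuous and vanishes on $C$. It is Lipschitz if the elements of $\mathcal P$ are.

Let $h\in\mathcal P$ with $\|h\|\le1$, and let $z\in\Theta$. If $c$ attains the minimum defining $\rho(z)$, then
$$\rho(z)+h(z)\ge h(c)\ge\min_ih(z_i),$$
where the last inequality holds for $c=y$ by the choice of the points. Consequently,
$$\min_\Theta(\rho+h)=\min_ih(z_i). \tag{6}$$

(a) Take
$$f:=\chi,\qquad g_1:=\rho+\sum_{i\le\kappa}x_i\phi_i,\qquad g_s:=-1\quad(s\ge2).$$
Let $p$ be small, and put $h_x:=p_1+\sum_{i\le\kappa}x_i\phi_i$. Choose $\bar x$ with $\bar x_i=-p_1(z_i)$ for $i\le\kappa$. Then $\|h_{\bar x}\|<1$, and $h_{\bar x}$ vanishes on $C$. By (6), $y$ is feasible at $\bar x$ and no point is strictly feasible. Hence $(\bar x,y)\in\Lambda_p$.

For $x$ near $\bar x$, (6) shows that some $z_i$ is feasible whenever any point is. Every solution $z$ then satisfies $\chi(z)\le2\|p_0\|<1/2$. Thus $(\bar x,y)\notin\operatorname{cl}\Gamma_p$.

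(b) Take $g_s:=-1$ for all $s$, and
$$f:=\rho+\sum_{i<\kappa}x_i\phi_i.$$
Let $p$ be small, and put $h_x:=p_0+\sum_{i<\kappa}x_i\phi_i$. Choose $\bar x$ with $\bar x_i=p_0(z_\kappa)-p_0(z_i)$ for $i<\kappa$. Then $\|h_{\bar x}\|<1$, and $h_{\bar x}$ is constant on $C$. By (6), $(\bar x,y)\in\Gamma_p$.

Now replace $f_p$ by $f_p+\chi/k$. For $x$ in a neighborhood of $\bar x$ that does not depend on $k$, the optimal value is still $\min_ih_x(z_i)$. Hence every solution satisfies $\chi=0$, and $d((\bar x,y),\Gamma^k)$ does not tend to zero.

(c) In (a), replace $(x_1,\dots,x_\kappa)$ by $\omega(x_1)$, where $\omega:\mathbb R\to\mathbb R^\kappa$ is continuous and surjective. The argument is unchanged. □

We can now answer the question of Sect. 1.

**Theorem 3.1** *Fix $n_1,q\ge1$. The following are equivalent.*

*(i) $\kappa=\infty$.*

*(ii) For all continuous data, the perturbed data are exact for almost every $p\in\mathcal P^{q+1}$.*

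*(iii) For all continuous data, the perturbed data are stable for every $p$ outside a thin subset of $\mathcal P^{q+1}$.*

*(iv) For all continuous data, the perturbed data are exact for every $p$ outside a thin subset of $\{0\}\times\mathcal P^q$.*

*Proof* If $\kappa=\infty$, every point of every $\Lambda_p$ is extreme, so Lemma 3.3 gives (iii) and (iv). Clearly (iii) implies (ii). If $\kappa<\infty$, Lemma 3.6(c) contradicts both (ii) and (iv). □

**Theorem 3.2** *Fix $n_1,q\ge1$, and consider continuous data that are Lipschitz in $x$.*

*(a) The perturbed data are exact, for all such data and almost every $p\in\mathcal P^{q+1}$, if and only if*
$$n_1<\kappa .$$

*(b) The perturbed data are stable, for all such data and almost every $p\in\mathcal P^{q+1}$, if and only if*
$$n_1<\kappa-1 .$$

*Proof* Both conditions are necessary by Lemma 3.6. The case $\kappa=\infty$ is covered by Theorem 3.1, so let $\kappa<\infty$.

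Suppose that $n_1<\kappa-1$. By Lemma 3.4, $\pi(Z)$ is a countable union of Lipschitz images of subsets of a space of dimension less than $D$. Hence it is null. By (2), for almost every $p$ all points of $\Lambda_p$ are extreme. Lemma 3.3(a) gives stability, and thus exactness.

Suppose that $n_1=\kappa-1$. By Lemma 3.5, for almost every $p$ each point of $\Lambda_p$ lies in $\Gamma_p$ or is extreme. By Lemma 3.3(a), for almost every $p$ the extreme points lie in $\operatorname{cl}\Gamma_p$. □

With Proposition 2.3, we obtain the following.

**Corollary 3.1** *Suppose that Θ has an interior point. For continuous data that are Lipschitz in $x$:*

*(a) Perturbations of the right-hand sides do not guarantee almost sure exactness, even for $n_1=1$.*

*(b) Affine perturbations of the objective and the constraints guarantee almost sure exactness iff $n_1=1$. They never guarantee almost sure stability.*

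*(c) The space $\mathcal Q$, of dimension $n_2+2$, guarantees both properties for every $n_1$. If $n_1\ge2$, no space $\mathcal P$ of smaller dimension guarantees either.*

*Remark 3.1* Since Γ and Λ depend on the constraints only through $g$, the case $q=1$ also covers adding one common function to all constraints. Thus, for any continuous data, adding $a+\langle b,y\rangle+c|y|^2$ to all $g_s$ gives exact data for almost every $(a,b,c)$. The follower's objective need not be changed. For binary followers the quadratic term is unnecessary.

*Remark 3.2* Exceptional hypersurfaces do occur in Theorem 3.1. Take $\Theta=\{0,1\}$, $f=y$ and $g=-y$. For every small $p$ with $p_1(0)=0$, the only solution is $y=0$, but $(x,1)\in\Lambda_p$.

We return to the multiobjective problem. Let $\bar S$ and $E$ be the feasible sets of $(P)$ and $(P^*)$. A feasible point $\bar u$ is a *local weak efficient solution* iff some neighborhood of it contains no feasible $u$ with $F_i(u)<F_i(\bar u)$ for all $i$.

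**Theorem 3.3** *Let the lower level data be exact. For all but countably many γ, one has $E=\operatorname{cl}\bar S$. For these γ and every continuous $F$:*

*(a) a point of $\bar S$ is a local weak efficient solution of $(P)$ iff it is one of $(P^*)$;*

*(b) if $E$ is bounded, then $F(E)=\operatorname{cl}F(\bar S)$, so these two sets have the same weak Pareto minimal vectors.*

*Proof* Put $G:=\max_jG_j$. Each local minimum value of $G$ on Λ is the infimum of $G$ over a member of a countable base of Λ. Hence there are only countably many such values. Let γ be none of them.

Let $u\in E$. Every open neighborhood of $u$ contains a point of Λ at which $G<\gamma$: either $G(u)<\gamma$, or $u$ is not a local minimizer of $G$ on Λ. By exactness, this neighborhood also contains a point of Γ at which $G<\gamma$. Thus $E\subset\operatorname{cl}\bar S$. The reverse inclusion holds because $E$ is closed and contains $\bar S$.

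The inequalities $F_i(u)<F_i(\bar u)$ define an open set. An open set meets $E$ iff it meets $\bar S$, which gives (a). Part (b) follows from the compactness of $E$ and the continuity of $F$. □

*Remark 3.3* The theorems do not restore the Mangasarian–Fromovitz condition for $(P^*)$. Taking $z=y$ shows that $\Psi(x,y)\ge0$ whenever $g(x,y)\le0$. The constraints of $(P^*)$ therefore never hold strictly, and the condition fails at every feasible point. Nor do the theorems cover lower level equations, since the perturbations do not preserve a pair of opposite inequalities.

## 4 Conclusions

For continuous data and a compact follower's domain, the constraints $g\le0$ and $\Psi\le0$ describe the limits of solutions of nearby lower level problems. Whether these limits almost surely form the closure of the true graph, for all data, is decided by the index of the perturbation space. For continuous data the index must be infinite. For data that are also Lipschitz in the leader's variable, it must exceed the leader's dimension, and stability requires one unit more.

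The obstruction is that the leader can cancel a perturbation at finitely many points, and so hide one lower level point among its competitors. Affine perturbations cannot prevent this once the leader has two variables and the follower's domain has interior points. One additional quadratic term prevents it in every dimension.

## References

1. Dempe, S.: Foundations of Bilevel Programming. Kluwer Academic, Dordrecht (2002)
2. Ye, J.J., Zhu, D.L.: Optimality conditions for bilevel programming problems. Optimization **33**, 9–27 (1995)
3. Gadhi, N., Dempe, S.: Necessary optimality conditions and a new approach to multiobjective bilevel optimization problems. J. Optim. Theory Appl. **155**, 100–114 (2012)
4. Hiriart-Urruty, J.B.: Tangent cones, generalized gradients and mathematical programming in Banach spaces. Math. Oper. Res. **4**, 79–97 (1979)
5. Mitsos, A., Lemonidis, P., Barton, P.I.: Global solution of bilevel programs with a nonconvex inner program. J. Glob. Optim. **42**, 475–513 (2008)
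6. Günzel, H., Jongen, H.Th., Stein, O.: On the closure of the feasible set in generalized semi-infinite programming. Cent. Eur. J. Oper. Res. **15**, 271–280 (2007)
7. Guerra-Vázquez, F., Jongen, H.Th., Shikhman, V.: General semi-infinite programming: symmetric Mangasarian–Fromovitz constraint qualification and the closure of the feasible set. SIAM J. Optim. **20**, 2487–2503 (2010)
8. Jongen, H.Th., Shikhman, V.: Bilevel optimization: on the structure of the feasible set. Math. Program. **136**, 65–89 (2012)
9. Ke, R., Yao, W., Ye, J.J., Zhang, J.: Generic property of the partial calmness condition for bilevel programming problems. SIAM J. Optim. **32**, 604–634 (2022)
10. Royset, J.O.: On stability in optimistic bilevel optimization. arXiv:2408.13323 (2024)
11. Jiang, X., He, C., Hong, M., Zhang, S.: On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409 (2026)
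12. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)
13. Saks, S.: Theory of the Integral, 2nd edn. Monografie Matematyczne, Warsaw (1937)
14. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
15. Shashkin, Yu.A.: Korovkin systems in spaces of continuous functions. Izv. Akad. Nauk SSSR Ser. Mat. **26**, 495–512 (1962)
16. Altomare, F., Campiti, M.: Korovkin-type Approximation Theory and Its Applications. de Gruyter, Berlin (1994)
17. Zajíček, L.: On the differentiation of convex functions in finite and infinite dimensional spaces. Czechoslov. Math. J. **29**, 340–348 (1979)
18. Alberti, G., Ambrosio, L., Cannarsa, P.: On the singularities of convex functions. Manuscr. Math. **76**, 421–435 (1992)
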